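# Optimal Accuracy of the Spectral Decomposition of the Fisher Information Matrix for Simple ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeishi, Iida and Takeuchi described the first three eigenvalue clusters of the Fisher information matrix (FIM) of a one hidden layer ReLU network with $d$ inputs and $p$ Gaussian hidden neurons. We determine how closely an arbitrary $d\times p$ weight matrix of the same scale can reproduce the infinite-width values of these eigenvalues.

1) For all $d\ge2$ and $p\ge10d^2$, the least possible relative error is $d^2/(pK^{3/2})$ up to absolute constants, where $K=K(d,p)$ is explicit.
2) If $d^n\ll p\ll d^{n+1}$ for an integer $n\ge2$, the least total error, as a fraction of the trace, is $(\tau_n+o(1))d^2/p$. Here $\tau_n$ is a tail of the power series of the FIM, and $\tau_2=(\pi-3)/4\pi$.
3) Gaussian weights have expected error at least of order $d/\sqrt p$.

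The lower bounds in 1) and 2) assume nothing about the weights beyond their scale.

## I. Introduction

The leading eigenvalues of the FIM set the time scales of gradient descent. For a one hidden layer ReLU network with Gaussian hidden weights, Takeishi et al. [1] found that they form three clusters, near $(2d+1)/4\pi$, $1/4$ and $1/(2\pi d)$, which carry about 97.7% of the trace. Their guarantee with tolerance $\delta$ uses a width of order $d^4/\delta^2$.

This paper asks how far such a result can be improved if one may change the weights as well as the analysis. There is no general obstruction for the eigenvectors: at width $d(d+2)$ they can be exactly those of [1] (Section V). There is one for the eigenvalues. The remainder term of the decomposition in [1] always contributes to the three clusters, and a network of width $p$ can cancel only the first few terms of its series.

We compute the resulting error up to absolute constants for all $d\ge 2$ and $p\ge10d^2$. Between consecutive powers of $d$ we also find the exact leading constant, which drops each time $\log p/\log d$ passes an integer.

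Section II reviews earlier work, and Section III fixes the setting. Section IV contains the theorems, with three lemmas proved in the appendices. Section V gives an exactly solvable example, and Section VI a consequence for gradient descent.

## II. Related works

### A. Related works on the FIM

The decomposition of [1] was refined and connected with the neural tangent kernel in [2], [3]. The infinite-width spectrum comes from spherical harmonics [4]. Concentration of the spectra of kernel matrices has a long history; see [5], [6]. These works concern random weights or infinite width. We know of no earlier determination of the optimum over all weights.

### B. Other related works

For the first eigenvalue alone, our question is close to optimal cubature on the sphere. In fixed dimension the optimal cubature rates are known, with constants depending on $d$ [7], [8]. The exponent in Remark 2 below is the one those rates suggest. Dependence on the dimension is studied for the cap discrepancy in [9], and quadrature for arc-cosine kernels in [10].

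The closest argument to our lower bound is that of Bilyk and Brauchart [11]. They expand a kernel in powers and keep the diagonal terms of each Welch-type sum. This applies to the first eigenvalue. It does not apply directly to the third cluster, whose eigenvectors change sign and are unknown for arbitrary weights. We handle this with a truncated projection and the Schur product theorem, which gains a factor of order $d^2$.

Our constructions borrow several ideas.

- BCH codes give small sample spaces [12] and cubature formulas [13], and random shifts of a cubature rule go back to [14].
- Dillon [15] uses a deletion argument and a transfer from Gaussian to spherical designs. He also records Yu's 4-design, which is essentially our Lemma 4(i).
- The rounding in Appendix C is in the spirit of [16], [17].

The positive designs of strength $2n$ in [15] have $O(d^{2n-1})$ points, which is too many here. Lemma 4(ii) gives a sufficient substitute with $O(d^n)$ points.

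## III. Preliminaries

Throughout, $d\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. Eigenvalues are listed in decreasing order.

### A. Network and Fisher information matrix

Let $W\in\mathbb R^{d\times p}$ have columns $W^{(i)}$. For a standard Gaussian input $x$, put $X_i=\max(0,x\cdot W^{(i)})$. With unit noise variance, the FIM of the output weights is $J=(E[X_iX_j])$.

We always normalize $\|W\|_F^2=d$, which is its mean for the $N(0,1/p)$ weights of [1]. Then $\operatorname{tr}J=d/2$.

Write $W^{(i)}=\sqrt{dm_i}\,u_i$ with $\|u_i\|=1$. Then $m=\sum_i m_i\delta_{u_i}$ is a probability measure on the sphere. We regard it as a list of atoms, allowing repetitions and zero masses, and call the length of the list its *size*. Any list of size at most $p$ gives a $W$ after padding with zero columns.

For a function $f$ on $[-1,1]$, define the matrix
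$$[f]_{ij}=\sqrt{m_im_j}\,f(u_i\cdot u_j).$$
Then $\operatorname{tr}[f]=f(1)$ and $\operatorname{tr}([f][g])=\iint fg\,dm\,dm$. In double integrals the argument is $t=u\cdot u'$.

Lemma 2 of [1] states that $J=d[\kappa]$, where
$$\kappa(t)=\frac1{2\pi}+\frac t4+\sum_{n\ge1}b_nt^{2n},\qquad b_n=\frac1{2\pi}\binom{2n-2}{n-1}\frac{4^{1-n}}{2n(2n-1)}.$$
Put $\tau_n=\sum_{k\ge n}b_k$. The $b_n$ decrease, $b_n\asymp n^{-5/2}$, and $\tau_n\asymp n^{-3/2}$. Since $\kappa(1)=1/2$,
$$\tau_1=\frac{\pi-2}{4\pi},\quad \tau_2=\frac{\pi-3}{4\pi},\quad \tau_3=\tau_2-\frac1{48\pi},\quad \tau_4=\tau_3-\frac1{160\pi}.$$

### B. Spherical harmonics

We use standard facts from [18]. Let $\sigma$ be the uniform probability measure on the sphere. The spaces $\mathcal H_j$ of degree-$j$ harmonics are inequivalent irreducible representations of $O(d)$, with nondecreasing dimensions $N_j$. Their reproducing kernels are $Z_j=N_jG_j$, where $|G_j|\le G_j(1)=1$. Each $[Z_j]$ is positive semidefinite, with trace $N_j$ and rank at most $N_j$.

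Set
$$N=N_2=\frac{(d-1)(d+2)}2,\qquad q=\frac{d(d+2)}2,\qquad D=1+d+N.$$
Then $Z_0=1$, $Z_1=dt$ and $Z_2=q(t^2-1/d)$. Also $N_4=(d-1)d(d+1)(d+6)/24\ge N^2/6$.

Expand $t^{2n}=\sum_{j\text{ even}}\alpha_{n,j}G_j(t)$. The coefficients are nonnegative and sum to one. By orthogonality,
$$s_n:=\alpha_{n,0}=\prod_{i=0}^{n-1}\frac{2i+1}{d+2i},\qquad \alpha_{n,0}+\alpha_{n,2}=qs_{n+1}-\frac d2s_n\le qs_{n+1}.\tag{1}$$

### C. Eigenvalues at infinite width

The kernels $r_n=t^{2n}-\alpha_{n,0}-\alpha_{n,2}G_2$ and $r=\sum_{n\ge2}b_nr_n$ are positive semidefinite. Collecting harmonic degrees gives
$$\kappa=\mu_0Z_0+\mu_1Z_1+\mu_2Z_2+r,\qquad r=\sum_{j\ge4\text{ even}}\mu_jZ_j,$$
where
$$\mu_0\ge\frac1{2\pi},\qquad \mu_1=\frac1{4d},\qquad \frac1{8\pi N}\le\frac{b_1}q\le\mu_2\le\frac{\tau_1}N.$$
For $j\ge4$, we have $\mu_j=\sum_{n\ge2}b_n\iint t^{2n}G_j\,d\sigma\,d\sigma$, and hence
$$\mu_j\le\tau_2s_2\le\tfrac32(\pi-3)\mu_2<\mu_2/4.\tag{2}$$

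Thus the $D$ largest eigenvalues of the integral operator with kernel $d\kappa$ are $d\mu_0$, $d\mu_1$ and $d\mu_2$, with multiplicities $1$, $d$ and $N$. We denote them by $\lambda_1^\infty,\dots,\lambda_D^\infty$. They are the limits of the eigenvalues of $J$ for Gaussian weights as $p\to\infty$. The three values in [1] approximate them for large $d$.

## IV. Main result

### A. Notation

For $p\ge D$, define
$$\mathcal E(W)=\frac1{\operatorname{tr}J}\sum_{i=1}^D|\lambda_i(J)-\lambda_i^\infty|,\qquad \mathcal E_{\max}(W)=\max_{i\le D}\Big|\frac{\lambda_i(J)}{\lambda_i^\infty}-1\Big|.$$
Since $\sum_{i\le D}\lambda_i^\infty\le d/2$, we have $\mathcal E\le\mathcal E_{\max}$.

For $p\ge10d^2$, put
$$K=\begin{cases}\dfrac{\log p}{\log\big(e(d-1)/\log p\big)}&\text{if }p\le e^{d-1},\\[3mm](d-1)\,p^{2/(d-1)}&\text{if }p>e^{d-1}.\end{cases}$$
In both cases $K\ge2$.

### B. Summary of findings

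1) Both $\min_W\mathcal E$ and $\min_W\mathcal E_{\max}$ have order $d^2/(pK^{3/2})$, uniformly in $d$ and $p$ (Theorem 2).
2) If $d^n\ll p\ll d^{n+1}$, then $\min_W\mathcal E\sim\tau_nd^2/p$ (Theorem 3). The first constants are $\tau_2\approx0.01127$, $\tau_3\approx0.00464$ and $\tau_4\approx0.00265$.
3) Gaussian weights have $E\,\mathcal E\ge cd/\sqrt p$ (Corollary 1).

*Remark 1:* If $p$ is at most a fixed power of $d$, then $K$ is bounded. A small relative error $\delta$ then requires, and is achieved at, width of order $d^2/\delta$. Gaussian weights need width at least of order $d^2/\delta^2$ for expected error $\delta$.

*Remark 2:* For $p>e^{d-1}$, the optimal error has order $\sqrt d\;p^{-(d+2)/(d-1)}$.

### C. A lower bound for every weight matrix

**Theorem 1.** *For $p\ge D$ and every $W$, the error $\mathcal E=\mathcal E(W)$ satisfies*
$$\mathcal E\ge d(d+2)\sum_{n\ge2}b_n\left(\frac{(1-1/d)^2(1-4\pi\mathcal E)_+^2}{p}-s_{n+1}\right)_+.$$

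*Proof.* Let $g_1,\dots,g_N\ge0$ be the $N$ largest eigenvalues of $[Z_2]$, with orthonormal eigenvectors $y_a$. Then $\sum_a g_a=N$.

Given $S\subset\{1,\dots,N\}$, choose a subspace of dimension $1+d+|S|$ that contains the ranges of $[Z_0]$ and $[Z_1]$ and the vectors $y_a$, $a\in S$. Ky Fan's maximum principle gives
$$\sum_{i\le1+d+|S|}\lambda_i([\kappa])\ge\mu_0+d\mu_1+\sum_{a\in S}\big(\mu_2g_a+y_a^T[r]y_a\big).$$
The left side is at most $\mu_0+d\mu_1+|S|\mu_2+\mathcal E/2$. Taking $S$ to be the whole set, and then $S=\{a:g_a>1\}$, yields
$$\sum_a y_a^T[r]y_a\le\frac{\mathcal E}2,\qquad \mu_2\sum_a(g_a-1)_+\le\frac{\mathcal E}2.\tag{3}$$

Define the truncation $F=\sum_a\min(g_a,1)\,y_ay_a^T$. It satisfies $0\preceq F\preceq I$ and $F\preceq[Z_2]\preceq q[t^2]$. By (3) and $N\mu_2\ge1/8\pi$,
$$\operatorname{tr}(F[r])\le\mathcal E/2,\qquad \operatorname{tr}F\ge N(1-4\pi\mathcal E)_+.\tag{4}$$

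Let $t_{ij}=u_i\cdot u_j$. By the Schur product theorem, the Hadamard product $F\odot(q[t^2]-F)\odot(t_{ij}^{2n-2})$ is positive semidefinite. The sum of its entries is therefore nonnegative, which gives
$$q\operatorname{tr}(F[t^{2n}])\ge\sum_{i,j}F_{ij}^2t_{ij}^{2n-2}\ge\sum_iF_{ii}^2\ge\frac{(\operatorname{tr}F)^2}p.$$
Moreover, $\operatorname{tr}(F[G_j])\le1$ and $\operatorname{tr}(F[r_n])\ge0$. With (1), we obtain
$$\operatorname{tr}(F[r_n])\ge\Big(\frac{(\operatorname{tr}F)^2}{qp}-qs_{n+1}\Big)_+.$$
Multiply by $b_n$ and sum over $n\ge2$. The claim follows from (4) and $N=q(1-1/d)$. ∎

**Corollary 1.** *Let $p\ge D$, and let $W$ be an i.i.d. centered Gaussian matrix rescaled to $\|W\|_F^2=d$. Then $E\,\mathcal E(W)\ge cd/\sqrt p$.*

*Proof.* Let $Y(u)\in\mathbb R^N$ list an orthonormal basis of $\mathcal H_2$. Put $\Xi_i=Y(u_i)Y(u_i)^T-I$ and $\Gamma=\sum_i m_i\Xi_i$. The eigenvalues of $\Gamma$ are $g_a-1$ and sum to zero. So (3) gives $\mathcal E\ge\mu_2\operatorname{tr}|\Gamma|$.

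The $\Xi_i$ are independent, centered, and independent of the masses. They satisfy $E\,\Xi_i^2=(N-1)I$ and $\operatorname{tr}\Xi_i^4\le N^4$. Each $m_i$ has the law $\mathrm{Beta}(d/2,(p-1)d/2)$, so $Em_i^4\le24/p^4$. Hence
$$E\operatorname{tr}\Gamma^2\ge\frac{N(N-1)}p,\qquad E\operatorname{tr}\Gamma^4\le3N^3E\Big(\sum_i m_i^2\Big)^2+N^4E\sum_i m_i^4\le\frac{96N^3}{p^2}.$$
By Hölder's inequality,
$$E\operatorname{tr}|\Gamma|\ge\frac{(E\operatorname{tr}\Gamma^2)^{3/2}}{(E\operatorname{tr}\Gamma^4)^{1/2}}\ge \frac{cN^{3/2}}{\sqrt p}.$$
Now use $\mu_2\ge1/(8\pi N)$. ∎

### D. Weights obtained from designs

For a finitely supported probability measure $\nu$ on the sphere, define
$$M_n(\nu)=\Big\|\int u^{\otimes2n}\,d(\nu-\sigma)\Big\|^2=\iint t^{2n}\,d\nu\,d\nu-s_n,\qquad \mathcal M(\nu)=\sum_{n\ge2}b_nM_{n+1}(\nu).$$
We call $\nu$ a *design* if $M_2(\nu)=0$. Equivalently, $\nu$ and $\sigma$ agree on all even polynomials of degree at most four.

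**Lemma 1.** *Let $H\succeq0$ have rank $k$ and range projection $P$. Suppose $0\preceq U\preceq\gamma\lambda_k(H)I$ with $0<\gamma<1$. Then the numbers $\lambda_i(H+U)-\lambda_i(H)$, $i\le k$, are nonnegative. Each is at most $\|PUP\|/(1-\gamma)$, and their sum is at most $\operatorname{tr}(PU)/(1-\gamma)$.*

*Proof.* Convexity of $y\mapsto y^TUy$ gives
$$H\preceq H+U\preceq\Big(H+\frac{PUP}{1-\gamma}\Big)+\frac{P^\perp UP^\perp}\gamma.$$
The right side is block diagonal. Its second block has norm at most $\lambda_k(H)$, so its $k$ largest eigenvalues are those of the first block. The claims follow from Weyl's inequalities and from taking the trace of that block. ∎

**Lemma 2.** *If $m$ is a design, then $[Z_0],[Z_1],[Z_2]$ are orthogonal projections of ranks $1,d,N$, and $[Z_0][Z_2]=0$. Further,*
$$\|[r]\|\le\mu_2/4,\qquad \operatorname{tr}([Z_0][r])\le\mathcal M(m),\qquad \operatorname{tr}([Z_0+Z_2][r])\le q\mathcal M(m).$$

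*Proof.* The first assertions hold because the relevant products of harmonics are even polynomials of degree at most four.

Next, $[r]\preceq\sum_{n\ge2}b_n[t^{2n}]$. The entries of the latter matrix are nonnegative and at most those of $\tau_2[t^4]$. After zero masses are discarded, $[t^4]$ has the positive eigenvector $(\sqrt{m_i})$ with eigenvalue $s_2$. The Perron–Frobenius theorem and (2) give the norm bound.

Finally, $(Z_0+Z_2)r_n$ has integral zero under $\sigma\otimes\sigma$. It differs from $(qt^2-d/2)t^{2n}$ by an even polynomial of degree at most four. Therefore
$$\operatorname{tr}([Z_0+Z_2][r_n])=qM_{n+1}-\tfrac d2M_n\le qM_{n+1}.$$
In the same way, $\operatorname{tr}([Z_0][r_n])=M_n$. Sum with weights $b_n$, using $M_2=0$ and $b_{n+1}\le b_n$. ∎

The next three lemmas are proved in Appendices A, B and C, respectively.

**Lemma 3.** *Let $\nu$ be a design, and let $m$ be the average of its images under $\ell$ independent Haar elements of $O(d)$. Then $m$ is a design, and:*

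*(i) $E\,\mathcal M(m)=\mathcal M(\nu)/\ell$;*

*(ii) $E\|[Z_2][r][Z_2]\|\le\frac C\ell\big(\mathcal M(\nu)+\min\{\mu_2,\;N\mathcal M(\nu)/\sqrt\ell\}\big)$;*

*(iii) $E\|[r]\|\le C\mu_2(\ell^{-1/2}+d^{-1/2})$.*

**Lemma 4.** *(i) There is a design of size at most $5d^2$.*

*(ii) Fix $n\ge2$ and $\varepsilon>0$. For all large $d$, there is a design $\nu$ of size $p_0=O_{n,\varepsilon}(d^n)$ such that*
$$M_k(\nu)\le\frac\varepsilon{p_0}\quad(k\le n),\qquad \iint t^{2n+2}\,d\nu\,d\nu\le\frac{1+\varepsilon}{p_0}.$$

**Lemma 5.** *There are absolute constants $C_1\ge1$ and $K_0$ such that the following hold for $p\ge10d^2$.*

*(i) If $n\ge C_1K$, then $s_n\le1/(32p)$.*

*(ii) If $K>K_0$, there is a design $\nu$ of size at most $p/(2N^2)$ with $\mathcal M(\nu)\le CN^2/(pK^{3/2})$.*

### E. Evaluation of the optimal error

**Theorem 2.** *Let $d\ge2$ and $p\ge10d^2$. Then*
$$\frac{c\,d^2}{pK^{3/2}}\le\min_W\mathcal E(W)\le\min_W\mathcal E_{\max}(W)\le\frac{C\,d^2}{pK^{3/2}}.$$

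*Proof.* The lower bound is immediate for any $W$ with $\mathcal E>1/8\pi$. Otherwise, the fraction in Theorem 1 is at least $1/(16p)$. Lemma 5(i) then gives
$$\mathcal E\ge\frac{d^2}{32p}\,\tau_{\lceil C_1K\rceil}\ge\frac{cd^2}{pK^{3/2}}.$$

For the upper bound, we apply Lemma 3 in one of two ways.

- If $K\le K_0$, take the design of Lemma 4(i) and $\ell=\lfloor p/10d^2\rfloor$. Here both $\mu_2$ and $\mathcal M(\nu)\le\tau_2s_2$ are $O(d^{-2})$.
- If $K>K_0$, take the design of Lemma 5(ii) and $\ell=N^2$.

In either case, some choice of rotations gives a design $m$ of size at most $p/2$ with
$$\mathcal M(m)+\|[Z_2][r][Z_2]\|\le\frac C{pK^{3/2}}.\tag{5}$$

Replace each atom $u$ by the pair $\pm u$, with half the mass on each. This preserves (5). It also makes the range of $[Z_1]$ orthogonal to the ranges of $[Z_0]$, $[Z_2]$ and $[r]$.

The matrix $H=\sum_{j\le2}\mu_j[Z_j]$ now has exactly the nonzero eigenvalues $\lambda_i^\infty/d$. Its range projection $P$ satisfies
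$$\|P[r]P\|=\|[r]^{1/2}P[r]^{1/2}\|\le\operatorname{tr}([Z_0][r])+\|[Z_2][r][Z_2]\|.$$
Lemmas 1 and 2, with $U=[r]$ and $\gamma=1/4$, give
$$0\le\lambda_i(J)-\lambda_i^\infty\le\frac{Cd}{pK^{3/2}}\qquad(i\le D).$$
Since $\lambda_i^\infty\ge c/d$, the theorem follows. ∎

Doubling the atoms wastes a factor of two. For the exact constant we use random signs instead.

**Theorem 3.** *Fix an integer $n\ge2$. If $d\to\infty$, $p/d^n\to\infty$ and $p/d^{n+1}\to0$, then*
$$\min_W\mathcal E(W)=(\tau_n+o(1))\frac{d^2}p.$$

*Proof.* For the lower bound, we may assume $\mathcal E\le d^2/p=o(1)$. For $k\ge n$, we have $s_{k+1}\le s_{n+1}=O(d^{-n-1})=o(1/p)$. Theorem 1 gives $\mathcal E\ge(1-o(1))\tau_nd^2/p$.

For the upper bound, fix $\varepsilon\in(0,1)$ and take $\nu$ from Lemma 4(ii). Both $\sum_i\nu_i^2$ and all $M_k(\nu)$ with $k>n$ are at most $\iint t^{2n+2}\,d\nu\,d\nu$. Hence
$$\mathcal M(\nu)\le\frac{\tau_n+\varepsilon}{p_0},\qquad \sum_i\nu_i^2\le\frac2{p_0}.$$
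Let $\ell=\lfloor p/p_0\rfloor\to\infty$. By Lemma 3(i), (iii) and Markov's inequality, some rotations give
$$\mathcal M(m)\le\frac{\tau_n+\varepsilon+o(1)}p,\qquad \|[r]\|=o(\mu_2).$$

Let $A=[\kappa]-\mu_1[Z_1]$ be the even part of $[\kappa]$. Multiplying the $u_i$ by independent random signs does not change the matrices of even kernels. The mean of $\operatorname{tr}([Z_1]A)$ over these signs is $\frac d4\sum_i m_i^2$. We can therefore fix signs with
$$\operatorname{tr}([Z_1]A)=O(d/p).\tag{6}$$
Put $\Delta_i=\lambda_i([\kappa])-\lambda_i^\infty/d$.

*1) The even part.* By Lemmas 1 and 2, the top $N+1$ eigenvalues of $A$ are at least $\mu_0,\mu_2,\dots,\mu_2$. Their total excess $e_A$ is at most $(1+o(1))q\mathcal M(m)$.

*2) The first two clusters.* Let $\theta=\operatorname{tr}([Z_0][Z_1])^{1/2}$. By (6), $\theta^2=O(d/p)$.

The matrix $H=\mu_0[Z_0]+\mu_1[Z_1]$ has the eigenvalue $\mu_1$ at least $d-1$ times. Its other two nonzero eigenvalues are $\mu_0+\zeta$ and $\mu_1-\zeta$, where $\zeta\ge0$, and their product is $\mu_0\mu_1(1-\theta^2)$. Thus $\zeta=O(\mu_1\theta^2)$. The range projection $P$ of $H$ satisfies $P\preceq([Z_0]+[Z_1])/(1-\theta)$.

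The remainder $U=\mu_2[Z_2]+[r]\preceq A$ has norm $o(\mu_1)$. By Lemma 2 and (6), $\operatorname{tr}(PU)=O(d/p)$. Lemma 1 now gives
$$e_{\rm top}:=\sum_{i\le d+1}|\Delta_i|=O(d/p).$$

*3) All three clusters.* Since $[Z_1]$ has rank $d$, we have $\lambda_{d+i}([\kappa])\le\lambda_i(A)$. Hence
$$\sum_{i\le D}(\Delta_i)_+\le e_{\rm top}+e_A.$$
Apply Ky Fan's principle to a $D$-dimensional subspace containing the range of $[Z_1]$ and the top $N+1$ eigenvectors of $A$. This gives $\sum_{i\le D}\Delta_i\ge e_A$. Therefore
$$\frac{\mathcal E}2=2\sum_{i\le D}(\Delta_i)_+-\sum_{i\le D}\Delta_i\le e_A+2e_{\rm top}\le(\tau_n+\varepsilon+o(1))\frac{d^2}{2p}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## V. An exactly solvable example

When $d$ is a power of four, $\mathbb R^d$ has $d/2+1$ mutually unbiased orthonormal bases [19]. Take all their vectors with both signs and equal masses, so that $p=d(d+2)$. Then $\iint t^4\,dm\,dm=3/(2q)=s_2$, so $m$ is a design.

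Only $t^2\in\{0,1/d,1\}$ occurs. On these values,
$$\kappa(t)=\frac1{2\pi}+\frac t4+at^2+(\tau_1-a)\mathbf 1\{t^2=1\},\qquad a=\sum_{n\ge1}b_nd^{1-n}.$$
The matrix of the indicator is $1/q$ times the projection onto the vectors that are even under $u\mapsto-u$.

It follows that the ranges of $[Z_0]$, $[Z_1]$ and $[Z_2]$ are exact eigenspaces of $J$. These are the spaces spanned in [1] by $v^{(0)}$, by the rows of $W$, and by the vectors $v^{(\alpha,\beta)}$ ($\alpha<\beta$) and $v^{(\gamma)}$.

The eigenvalue on the third space is
$$\frac{d\tau_1}q=\frac{\pi-2}{2\pi(d+2)}.$$
For large $d$ this is about 14% above the infinite-width value, although the eigenvectors have no error.

## VI. Behavior of gradient descent

In gradient flow on the population squared loss, the component along the $i$-th eigenvector of $J$ decays with a time constant proportional to $1/\lambda_i(J)$. Theorem 2 thus determines how well a network of width $p$ can reproduce the $D$ fastest time constants of the infinite network. A small relative error $\delta$ is attainable when $\delta\ge Cd^2/(pK^{3/2})$. It is unattainable when $\delta<cd^2/(pK^{3/2})$.

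## VII. Conclusion

We determined the best accuracy that any hidden weights can give for the three eigenvalue clusters of [1]. The order is known for all $d\ge2$ and $p\ge10d^2$, and the leading constant is known between consecutive powers of $d$.

We have not found the constant in the transition windows $p\asymp d^n$ or for fixed $d$. The optimal weights come from existence arguments, and their columns may have unequal norms.

## Appendix A. Proof of Lemma 3

Let $\nu_1,\dots,\nu_\ell$ be the rotated copies of $\nu$. Their average is a design. The tensors $\int u^{\otimes2n}\,d(\nu_a-\sigma)$ are independent and centered, with squared norm $M_n(\nu)$. This proves (i).

Define $\phi(u)=\big(\sqrt{\mu_j}\,Z_j(\langle u,\cdot\rangle)\big)_j$ in $\bigoplus_{j\ge4\text{ even}}\mathcal H_j$. This map is equivariant, and $\langle\phi(u),\phi(u')\rangle=r(u\cdot u')$.

*Proof of (ii).* With $Y$ as in Corollary 1, let $B_a=\int\phi Y^T\,d\nu_a$. Then $EB_a=0$ and
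$$\|[Z_2][r][Z_2]\|=\ell^{-2}\Big\|\sum_{a,b}B_a^*B_b\Big\|.$$
By Lemma 2, $\|B_a\|^2\le\mu_2$. Also $\|B_a\|_F^2=N\rho$ for a nonrandom number $\rho\le2\mathcal M(\nu)$.

By Schur's lemma, $EB_a^*B_a=\rho I$, and $\Sigma=EB_aB_a^*$ is scalar on each $\mathcal H_j$. Since $\operatorname{tr}\Sigma=N\rho$, we have $\|\Sigma\|\le N\rho/N_4$. Thus, for $a\ne b$,
$$E\|B_a^*B_b\|_F^2=\operatorname{tr}\Sigma^2\le N^2\rho^2/N_4\le6\rho^2.$$
Terms belonging to different unordered pairs are uncorrelated. The sum over $a\ne b$ therefore has expected norm at most $4\ell\rho$.

The sum over $a=b$ has norm at most $\ell\mu_2$. Computing its variance in the Frobenius norm shows that its expected norm is also at most $\ell\rho+\sqrt\ell\,N\rho$. This proves (ii).

*Proof of (iii).* Let $T_a$ have one column for each atom $u$ of $\nu_a$, equal to $\phi(u)$ times the square root of its mass. The blocks of $[r]$ are $T_a^*T_b/\ell$.

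The operators $S_a=T_aT_a^*$ satisfy $\|S_a\|\le\mu_2$ and $\operatorname{tr}S_a\le1$. Their mean $\bar S$ acts as $\mu_j$ on $\mathcal H_j$, so $\beta:=\|\bar S\|\le1/N_4\le C\mu_2^2$.

The block diagonal part of $[r]$ has norm at most $\mu_2/\ell$. For the remaining part $\Omega$,
$$E\operatorname{tr}\Omega^4=\ell^{-4}\sum E\operatorname{tr}(S_{a_1}S_{a_2}S_{a_3}S_{a_4}),$$
where cyclically adjacent indices differ. There are three kinds of terms.

- With four distinct indices, the term is $\operatorname{tr}\bar S^4\le\beta^3$.
- With three, it is $E\operatorname{tr}(S_a\bar SS_a\bar S)\le\beta^2\mu_2$.
- With two, it is $E\operatorname{tr}(S_aS_bS_aS_b)\le\mu_2^2E\operatorname{tr}(S_aS_b)\le\mu_2^2\beta$. There are at most $\ell^2$ such terms.

Hence $E\operatorname{tr}\Omega^4\le C\mu_2^4(d^{-2}+\ell^{-2})$, which proves (iii). ∎

## Appendix B. Proof of Lemma 4

Let $Q$ be a power of two, let $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ be the trace, and put
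$$h(z)=(z,z^3,\dots,z^{2n-1})\in\mathbb F_Q^n.$$
We use two facts from [20, Ch. 9].

- *BCH bound.* The vectors $h(z)$ for at most $2n$ distinct nonzero $z$ are linearly independent over $\mathbb F_2$.
- *Carlitz–Uchiyama bound.* For $v\ne0$, we have $\big|\sum_z(-1)^{\operatorname{Tr}(v\cdot h(z))}\big|\le(2n-2)\sqrt Q$.

Let $z_1,\dots,z_w$ be independent and uniform, with $w>2n$. Fourier inversion gives, uniformly in $w$ as $Q\to\infty$,
$$\Pr\Big(\sum_ih(z_i)=0\Big)\le Q^{-n}+\Big(\frac{2n-2}{\sqrt Q}\Big)^{2n+1}=(1+o(1))Q^{-n}.\tag{7}$$

### 1) Part (i), and part (ii) for $n=2$

Take $n=2$, $d<Q\le2d$, and distinct nonzero $z_1,\dots,z_d\in\mathbb F_Q$. Spread mass $d/(d+2)$ equally over the $Q^2$ points
$$d^{-1/2}\big((-1)^{\operatorname{Tr}(v\cdot h(z_j))}\big)_{j\le d},\qquad v\in\mathbb F_Q^2.$$
Spread the remaining mass equally over the $d$ coordinate vectors.

By the BCH bound, every quartic monomial with an odd exponent has mean zero. A fourth power of one coordinate has mean $3/(d(d+2))$, and a product of two distinct squared coordinates has mean $1/(d(d+2))$. These are the spherical values. We therefore have a design of size $p_0=Q^2+d\le5d^2$.

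Now choose the distinct nonzero $z_j$ uniformly at random. Pairs involving a coordinate vector contribute $O(d^{-3})$ to $\iint t^6\,d\nu\,d\nu$. The other pairs contribute at most
$$d^{-6}\,\#\Big\{(j_1,\dots,j_6):\sum_ih(z_{j_i})=0\Big\}.$$
By the BCH bound, a solution with a repeated index must be completely paired. There are at most $15d^3$ of these.

Six distinct indices give a solution with probability at most $(1+o(1))Q^{-2}$. This follows from (7), because six independent elements are distinct and nonzero with probability $1-o(1)$.

Hence some choice has $\iint t^6\,d\nu\,d\nu\le(1+o(1))/p_0$.

### 2) Part (ii) for $n\ge3$

Fix a small $\eta>0$ and put $R=4n+2$. Constants $C_n$ depend only on $n$. The symbols $o$ and $O$ refer to $d\to\infty$ with the other parameters fixed.

*Step 1: one coordinate.* Let $S$ be $L^{-1/2}$ times the sum of $L$ independent signs. Consider the equations
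$$E\Big(S+\sum_{j=0}^{R-1}\theta_jS^j\Big)^k=Eg^k\qquad(1\le k\le R),$$
where $g$ is standard normal. They depend polynomially on $\theta$ and on finitely many moments of $S$.

If $S$ is replaced by $g$, then $\theta=0$ is a solution. Its Jacobian $(kEg^{k-1+j})$ is invertible, being a positive diagonal matrix times a positive definite Hankel matrix. The moments of $S$ tend to those of $g$. By the implicit function theorem, there are solutions $\theta\to0$ as $L\to\infty$.

We can thus fix $L$ and $\psi:\{\pm1\}^L\to\mathbb R$ such that the first $R$ moments of $\psi$ are Gaussian and $E(\psi-S)^4\le\eta^4$.

*Step 2: polynomial approximation.* For uniform $\omega\in(\{\pm1\}^L)^d$, put
$$x=d^{-1/2}(\psi(\omega_j))_j,\qquad y=d^{-1/2}(S(\omega_j))_j,\qquad \Delta=\|x\|^2-1.$$
For each fixed $k$, we have $E|\Delta|^k=O(d^{-k/2})$.

For $3\le k\le n+1$, let $T_k$ be the degree-$n$ Taylor polynomial of $(1+\Delta)^{2-k}$ at zero. Define
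$$F_k=\|x\|^4(x/\|x\|)^{\otimes2k},\qquad P_k=T_k(\Delta)\,x^{\otimes2k},$$
with $F_k=0$ at $x=0$. Then
$$\|F_k-P_k\|=|(1+\Delta)^2-(1+\Delta)^kT_k(\Delta)|.$$
The polynomial on the right is divisible by $\Delta^{n+1}$. Hence
$$E\|F_k-P_k\|^2=O(d^{-n-1}).\tag{8}$$
The same estimate holds when $x\sim N(0,I/d)$. Since $P_k$ has degree at most $R$ in $x$, its mean equals its Gaussian mean. It follows that
$$\Big\|EP_k-(1+2/d)\int u^{\otimes2k}\,d\sigma\Big\|^2=O(d^{-n-1}).\tag{9}$$

Expand $P_k$ in the Walsh characters $\chi_\xi$, where $\xi\in(\mathbb F_2^L)^d$ consists of $d$ blocks. Put $w_k(\xi)=\|\hat P_k(\xi)\|^2$, and let $|\xi|$ be the Hamming weight. By symmetry, $w_k(\xi)$ depends only on the multiset of nonzero blocks of $\xi$. It vanishes if there are more than $R$ such blocks.

Both $\|x\|$ and $\|y\|$ tend to one in every fixed moment, and $E\|x-y\|^4\le\eta^4$. Therefore
$$E\|P_k\|^2=1+o(1),\qquad E\|P_k-y^{\otimes2k}\|^2\le4k^2\eta^2+o(1).$$
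The function $y^{\otimes2k}$ has Walsh degree at most $2k$. Parseval's identity gives
$$\sum_{|\xi|>2n}w_k(\xi)\le\begin{cases}4n^2\eta^2+o(1)&\text{if }k\le n,\\1+o(1)&\text{if }k=n+1.\end{cases}\tag{10}$$

*Step 3: the code.* Let $d'=\lceil(1+\eta)d\rceil$. Choose $Q\in[\Lambda d,2\Lambda d)$ for a large constant $\Lambda$. Draw independent uniform $z_{j,a}\in\mathbb F_Q$ for $j\le d'$ and $a\le L$. Call a nonzero $\xi\in(\mathbb F_2^L)^{d'}$ a *relation* if $\sum_{j,a}\xi_{j,a}h(z_{j,a})=0$.

Delete every block that contains a zero element or an element repeated anywhere in the array. For each relation with $|\xi|>2n$ and at most four nonzero blocks, also delete one of those blocks. By (7), the expected number of deletions is at most
$$\frac{(Ld')^2}Q+\frac{2^{4L+1}d'^4}{Q^n}.$$
Since $n\ge3$, we can fix $\Lambda$ so that this is at most $\eta^2d$.

On an event $\mathcal G$ of probability at least $1-\eta$, at least $d$ blocks survive. Keep $d$ of them. By the BCH bound and the deletions, every relation among the kept blocks has weight greater than $2n$ and at least five nonzero blocks.

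Extend $w_k$ to $d'$ blocks through the multiset of nonzero blocks, with value zero when there are more than $R$. Passing from $d$ to $d'$ blocks multiplies the number of $\xi$ of any contributing type by at most $(1+\eta)^R+o(1)$. Deletion only removes relations. Thus (7) gives
$$E\Big[\sum_{\text{kept relations}}w_k(\xi)\Bigm|\mathcal G\Big]\le\frac{1+C_n\eta+o(1)}{Q^n}\sum_{|\xi|>2n}w_k(\xi),\tag{11}$$
where the last sum is the one in (10).

*Step 4: the measure.* Draw an independent uniform $\omega^0\in(\{\pm1\}^L)^d$. For each of the $p_0=Q^n$ vectors $v\in\mathbb F_Q^n$, define on the kept blocks
$$\omega(v)_{j,a}=\omega^0_{j,a}(-1)^{\operatorname{Tr}(v\cdot h(z_{j,a}))},\qquad x_v=x(\omega(v)).$$
Let
$$\nu=\frac1{(1+2/d)p_0}\sum_v\|x_v\|^4\,\delta_{x_v/\|x_v\|}.$$

For $\xi\ne0$, the average of $\chi_\xi(\omega(v))$ over $v$ is $\chi_\xi(\omega^0)$ if $\xi$ is a relation, and zero otherwise. On $\mathcal G$, any four blocks of $\omega(v)$ are therefore independent and uniform as $v$ varies. So the $x_v$ have exactly the Gaussian fourth moments, and $\nu$ is a probability measure and a design.

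The same character identity gives
$$E_{\omega^0}\Big\|\frac1{p_0}\sum_vP_k(\omega(v))-EP_k\Big\|^2=\sum_{\text{kept relations}}w_k(\xi).$$
Each $\omega(v)$ is uniform, so (8) also bounds the mean square of the average of $F_k-P_k$. The errors in (8) and (9) are $o(1/p_0)$. Combining them with (10) and (11), we get
$$p_0\,E\Big[M_{n+1}(\nu)+\eta^{-1}\sum_{k=3}^nM_k(\nu)\Bigm|\mathcal G\Big]\le1+C_n\eta+o(1).$$
Choose an outcome that is no larger than this mean. Since $s_{n+1}=o(1/p_0)$, a sufficiently small $\eta$ gives the lemma. ∎

## Appendix C. Proof of Lemma 5

Put $\bar d=d-1$ and $x=(\log p)/\bar d$. Then $K=\bar dx/\log(e/x)$ for $x\le1$, and $K=\bar de^{2x}$ for $x>1$. The forms of degree $j$ span a space of dimension
$$V_j=\binom{j+\bar d}{j}=\prod_{i=1}^j(1+\bar d/i).$$

### 1) Part (i)

By (1), $s_n^{-2}\ge V_{2n}$. It suffices to show that $V_k\ge1024p^2$ for $k\ge C_1K$.

If $x\ge1/10$, then $K\ge c\bar de^{2x}$. Hence
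$$V_k\ge(k/\bar d)^{\bar d}\ge(cC_1)^{\bar d}p^2,$$
and a large $C_1$ suffices.

If $x<1/10$, then $\bar d>10\log 40$, so $p\ge10d^2>1024$. Also $\bar d/(6K)=\log(e/x)/(6x)\ge\sqrt{e/x}$. For $k\ge6K$,
$$V_k\ge(1+\bar d/k)^k\ge(1+\bar d/6K)^{6K}\ge(e/x)^{3K}=p^3.$$

### 2) Choice of a degree

We claim that, if $K_0$ is large and $K>K_0$, there is an even $j\ge4$ with
$$V_j\le\frac p{16d^4},\qquad \widehat K:=\frac{j(j+d)}d\ge cK.\tag{12}$$

Suppose first that $e^x\ge512e$. Let $j$ be the largest even integer not exceeding $\bar de^x/(512e)$. This bound is at least $\sqrt K/(512e)$, so it is large, and $\widehat K\ge j^2/d\ge cK$. Since $d\le2^{\bar d}$,
$$V_j\le\big(e(1+j/\bar d)\big)^{\bar d}\le p/256^{\bar d}\le p/(16d^4).$$

Otherwise, put $x'=\min(x,1)$ and $K'=\bar dx'/\log(e/x')$, so that $K'\ge cK$. Let $j$ be the largest even integer not exceeding $K'/20$. Then $j\ge4$ and $\widehat K\ge j\ge cK$. Moreover,
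$$\log V_j\le j\log\frac{2e\bar d}j\le\frac{K'}{20}\,(2+\log40)\log\frac e{x'}\le\frac12\log p.$$
On the range $p<d^{16}$, the quantity $K$ is bounded by an absolute constant. Indeed, $K\le32$ there for large $d$, and only finitely many other pairs $(d,p)$ remain. So $K>K_0$ forces $p\ge d^{16}$, and $V_j\le\sqrt p\le p/(16d^4)$. This proves (12).

### 3) Rounding

Let $p_0=\lfloor p/(2N^2)\rfloor$. By (12), $V_j\le p_0/4$. Define
$$f=\sum_{n\ge2}b_n\sum_{i>j}\alpha_{n+1,i}G_i.$$
Choose vectors $\Phi(u)$ in a Hilbert space with $\langle\Phi(u),\Phi(u')\rangle=f(u\cdot u')$.

Suppose $\nu$ agrees with $\sigma$ on all forms of degree $j$. On the sphere these forms include all even polynomials of lower degree. So $\nu$ is a design, and $\mathcal M(\nu)=\|\int\Phi\,d\nu\|^2$.

We first bound $f(1)$. Differentiate $t^{2n}=\sum_i\alpha_{n,i}G_i$ twice at $t=1$, and use
$$G_i''(1)=\frac{i(i-1)(i+d-2)(i+d-1)}{d^2-1}.$$
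This is nonnegative, and it is at least $\widehat K^2$ for $i\ge j+2$. Hence $\sum_{i>j}\alpha_{n,i}\le\min(1,4n^2/\widehat K^2)$. Since $b_n\le Cn^{-5/2}$,
$$f(1)\le C\widehat K^{-3/2}\le CK^{-3/2}.\tag{13}$$

By Carathéodory's theorem, some finitely supported probability measure $\nu^0$ agrees with $\sigma$ on all polynomials up to any prescribed degree. Take this degree at least $j$, and so large that $\|\int\Phi\,d\nu^0\|^2\le f(1)/p_0$. Put $k=p_0/2$. Split the atoms $u_i$ of $\nu^0$ until all numbers $a_i^0=k\nu_i^0$ are at most one.

Consider the polytope of vectors $a$ such that $0\le a_i\le1$ and $k^{-1}\sum_ia_i\delta_{u_i}$ agrees with $\sigma$ on forms of degree $j$. It contains $a^0$. Let $a$ minimize
$$\Psi(a)=\Big\|\sum_ia_i\Phi(u_i)\Big\|^2+2f(1)\sum_ia_i(1-a_i)$$
over this polytope. Then $\Psi(a)\le\Psi(a^0)\le3kf(1)$.

Let $S=\{i:0<a_i<1\}$, and suppose that $|S|>2V_j$. The directions supported on $S$ that preserve the linear constraints form a space of dimension greater than $|S|/2$. The quadratic form $\|\sum_iy_i\Phi(u_i)\|^2$ has trace $|S|f(1)$ on $\mathbb R^S$. It is therefore less than $2f(1)$ at some unit vector $y$ in that space. Then $\Psi$ is strictly concave along $y$, which contradicts minimality.

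Thus $|S|\le2V_j\le p_0/2$. Since $\sum_ia_i=k$, at most $p_0/2$ coordinates equal one. After zero masses are dropped, $\nu=k^{-1}\sum_ia_i\delta_{u_i}$ is a design of size at most $p_0$. By (13),
$$\mathcal M(\nu)\le\frac{\Psi(a)}{k^2}\le\frac{6f(1)}{p_0}\le\frac{CN^2}{pK^{3/2}}.\qquad∎$$
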